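\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the poly-time universality of deep learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Abbe and Sandon that poly-size neural nets trained by SGD can learn whatever is learnable from samples in poly-time, even under inverse-polynomial noise. The argument has two parts:

(1) {\it SGD can record its samples without a controller.} In an explicit ReLU net that does not depend on the learning algorithm, step $t$ permanently switches off a set of neurons that spells out the $t$-th sample.

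(2) {\it The learning algorithm is needed only after training.} Its circuit reads the surviving neurons, and reaches the output through a single vertex that is off at every training step.

One construction covers both the noiseless and the noisy theorem. It trains all weights, accepts any learning rate in $(0,1]$, takes one step per sample and loses no accuracy.
\end{abstract}

\section{Introduction}

\subsection{Context and contribution}

Neural nets of polynomial size can express every efficiently computable function. Abbe and Sandon \cite{AS} proved that they can also carry out every efficient {\it learning algorithm}: from a suitable initialization, stochastic gradient descent (SGD) matches the accuracy of any poly-time learner, and it still does so when inverse-polynomial noise is added to each update. This is the universality theorem, stated as Theorems 1 and 2 of \cite{AS}. That paper also contains lower bounds for other descent algorithms, which are separate results and are not treated here.

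The original proof builds a computer inside the net. At each step a circuit reads the memory, decides what to write, and sets control vertices that route the gradient to the right place. One must then show that the circuit, the controls and the memory survive their effects on one another.

(i) We remove this feedback loop. Our memory advances by itself, and what the circuit computes during training is irrelevant. The analysis of SGD reduces to differentiating one product, displayed in \eqref{local}.

(ii) The shorter argument gives a slightly stronger statement. The activation is the ordinary ReLU, the learning rate can be prescribed, and the net reproduces the predictions of the algorithm exactly, for every sample sequence and every admissible noise.

\subsection{Problem formulation}\label{problem}

Inputs lie in $\X=\D^n$ and labels in $\Y$. Each of $\D$ and $\Y$ may be either $\{0,1\}$ or $\{-1,1\}$, since both encodings occur in \cite{AS}. In each case $1$ stands for true.

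Let $P_\X$ be a distribution on $\X$ and $P_\F$ a distribution on functions $\X\to\Y$. Draw $F\sim P_\F$ and $X_1,\dots,X_T,X\sim P_\X$, all independently. A possibly randomized algorithm {\it learns $(P_\F,P_\X)$ with accuracy $\alpha$ from $T$ samples} if, given the pairs $(X_t,F(X_t))$ and the test point $X$, it returns $F(X)$ with probability at least $\alpha$. It is {\it poly-time} if $T$ and its running time are polynomial in $n$.\footnote{If the time bound holds only in expectation or with probability $1-o(1)$, truncating the algorithm costs $o(1)$ in accuracy.} As in \cite{AS}, a fixed number $k$ of independent uniform bits may be appended to every input of the net. We allow $k=0$.

\section{Results}

\subsection{Definitions and model}

The model is that of \cite{AS}, with the square loss and the activation $\phi(z)=\max(z,0)$.

\begin{definition}
A {\it ReLU net} is a directed acyclic graph with edge weights $W$. Its sources are $d$ input vertices and a constant vertex of value $1$. Every other vertex takes the value $\phi(z)$, where its {\it pre-activation} $z$ is the weighted sum of the values of its in-neighbors. Its {\it bias} is the weight of its edge from the constant vertex, and it is {\it off} if $z<0$. One vertex, reachable from all the others, is the output, and its value on input $x$ is $N_W(x)$. The net predicts true when $N_W(x)>1/2$.\footnote{Thresholding at a fixed value is the convention of \cite[Remark 1]{AS}.}
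\end{definition}

\begin{definition}
{\it SGD} with learning rate $\gamma$ and noise $\delta$ on the samples $(x^{(t)},y^{(t)})$, $t\in[T]$, updates all weights by
\[
W^{(t)}=W^{(t-1)}-\gamma\,\nabla_W\big(N_W(x^{(t)})-y^{(t)}\big)^2\Big|_{W=W^{(t-1)}}+\delta^{(t)} .
\]
The noise has {\it budget} $\eps$ if $\sum_{t}|\delta^{(t)}_e|\le\eps$ for every edge $e$. It is otherwise arbitrary, and may depend on the samples and the weights.
\end{definition}

The loss will be differentiable at every iterate where a gradient is taken, so no convention for $\phi'(0)$ is needed.

\subsection{Universality results}

\begin{theorem}[Universality]\label{univ}
Suppose that a poly-time algorithm learns $(P_\F,P_\X)$ with accuracy $\alpha=\alpha_n$ from $T=T_n$ samples. Fix $k\ge0$, put $d=n+k$, and let $\gamma=\gamma_n\in(0,1]$. Then there is a ReLU net of size polynomial in $n$ such that $T$ steps of SGD with learning rate $\gamma$, on samples with $k$ random bits appended, learn $(P_\F,P_\X)$ with accuracy $\alpha$ under any noise of budget $\gamma/(1000d)$.
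\end{theorem}

\begin{remark}
Theorem 1 of \cite{AS} asks for accuracy $\alpha-o(1)$ with two random bits, no noise and $\gamma=o(1)$. It follows by taking $k=2$ and $\gamma=1/n$. Theorem 2 of \cite{AS} asks for accuracy $\alpha-o(1)$ in $T$ steps with one random bit, $\gamma=\Theta(1)$ and $|\delta^{(t)}_e|\le 1/(n^2T)$. It follows by taking $k=1$ and $\gamma=1$, because this noise has budget $1/n^2\le 1/(1000(n+1))$ for $n\ge1001$. The net can also be built in poly-time without knowledge of $(P_\F,P_\X)$; see Remark \ref{uniform}.
\end{remark}

Theorem \ref{univ} comes from a deterministic statement.

\begin{theorem}[Emulation]\label{emul}
Let $d,T\ge1$ and $\gamma\in(0,1]$, and put $\eps=\gamma/(1000d)$. Let $C:(\D^d\times\Y)^T\times\D^d\to\{0,1\}$ be a Boolean circuit with $|C|$ gates of fan-in at most two. There is an explicit ReLU net with $O(|C|+dT+T^2)$ edges such that, for all samples, all noise of budget $\eps$ and all $x\in\D^d$, SGD with learning rate $\gamma$ gives
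\[
\Big|N_{W^{(T)}}(x)-C\big(x^{(1)},y^{(1)},\dots,x^{(T)},y^{(T)},x\big)\Big|\le3\eps .
\]
\end{theorem}

\subsection{Proof technique: neurons that fire once}

Take $\gamma=1$ and no noise. The net has one row of neurons for each sample. A row contains two {\it data cells} for each coordinate, one per possible value; the cell that matches the input outputs $1$ and the other outputs $0$. It also contains a {\it label cell} that outputs $3$. These cells feed a {\it hub}, whose bias is chosen so that it outputs $2$. Each hub feeds the output and inhibits all later hubs, so only the first unused row affects the loss.

The net therefore outputs $2$, and the derivative of the loss is $4-2y$. This equals $2$ if the label $y$ is true and is at least $4$ otherwise. The gradient step subtracts this amount from the bias of every active neuron in the row, with three effects.
\begin{itemize}
\item The data cells that fired are off from now on. This records the input.
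\item The label cell survives exactly when $y$ is true. This records the label.
\item The hub is off from now on. This protects the row and releases the next one.
\end{itemize}
The hubs also inhibit the one vertex that connects the circuit to the output. When the last hub has been used, that vertex is released and the circuit answers.

\section{Related literature}

\subsection{Emulation by gradient descent}

Several ideas used here are due to Abbe and Sandon \cite[Section 6]{AS}: storing the samples in write-once memory and applying a circuit to them, keeping the training output away from both labels, and blocking gradients with flat parts of the activation. Their noiseless and noisy theorems use two different memory gadgets, each built from a chain of cubic activations and driven by the circuit through control vertices. Our proof has no control vertices, no computation of the current time, and no tuned cancellation along such chains. It does not need the circuit to work during training.

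Abbe, Kamath, Malach, Sandon and Srebro \cite{AKMSS} extend universality to mini-batches, which we do not consider. They pass through a mini-batch statistical query model and a sample extraction procedure, and use a purpose-built activation with five linear pieces. Goel, Kakade, Kalai and Zhang \cite{GKKZ} store one sample per row of a memory layer in a recurrent convolutional ReLU net. There the rest of the net routes the gradient to the current row, and only the memory layer is trained. Welper \cite{Wel} traces Turing machines by gradient descent in a model with stop-gradient operations.

\subsection{Data traps}

The closest precedent for our cells comes from work on privacy. Feng and Tram\`er \cite{FT} design a ReLU unit that captures an input in its weights and is shut down by the same gradient step. The calculation \eqref{trap} below is their equation (3). Their traps are matched to inputs by random weights and calibrated biases, and are read by an outside attacker who inspects the weights or makes many queries. For universality, every sample and label must be caught, and the net must read them itself in one forward pass on an input that it does not choose. The hubs, label cells and pairs of data cells serve this purpose. Building logic from inhibitory edges goes back to McCulloch and Pitts \cite{MP}.

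\section{Proofs of the universality results}

Throughout, $\eps=\gamma/(1000d)\le0.001$, and $u\pm\eta$ denotes a number within $\eta$ of $u$. We write $[P]$ for the truth value of a statement $P$. A vertex {\it carries} the bit $0$ if its value is $0$, and the bit $1$ if its value is $1\pm0.1$. A formula for a vertex specifies its incoming edges and their initial weights. Every non-source vertex has a bias edge, possibly of initial weight $0$.

\subsection{Emulation of circuits}

Any circuit can be rewritten with NOR gates of fan-in one or two, at the cost of a constant factor in size.

\begin{lemma}\label{nor}
Consider a NOR circuit whose input bits are carried by vertices of a net. Represent each gate by a vertex $\phi(1-2\sum_u u)$, where $u$ runs over the vertices representing its inputs. If the weights entering these new vertices are perturbed by at most $\eps$, then each of them carries the bit computed by its gate, and has value $0$ or $1\pm\eps$.
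\end{lemma}

\begin{proof}
Induct along the circuit. If all inputs of a gate carry $0$, its pre-activation is its bias, $1\pm\eps$. Otherwise its pre-activation is at most $1+\eps-0.9(2-\eps)<0$.
\end{proof}

\subsection{Recording the samples}

For $b\in\D$, let $\chi_b$ be the affine function equal to $1$ at $b$ and to $-1$ at the other element of $\D$. For example, $\chi_b(z)=bz$ when $\D=\{-1,1\}$.

\begin{definition}[The net]\label{net}
For $t\in[T]$, $j\in[d]$ and $b\in\D$, the net has the vertices
\begin{align*}
c_{t,j,b}&=\phi\big(\chi_b(x_j)\big) &&\text{(data cells)},\\
\ell_t&=\phi(3) &&\text{(label cells)},\\
h_t&=\phi\Big(2\gamma-d-3+\ell_t+\sum_{j,b}c_{t,j,b}-2\sum_{s<t}h_s\Big) &&\text{(hubs)},\\
a&=\phi\Big(1-2r-\gamma^{-1}\sum_t h_t\Big) &&\text{(answer)},\\
N&=\phi\Big(a+\gamma^{-1}\sum_t h_t\Big) &&\text{(output)}.
\end{align*}
Here $r$ is the last vertex of a ReLU subnet, the {\it readout}, fed by the inputs and the cells. {\it Row $t$} consists of the edges entering the vertices $c_{t,j,b}$, $\ell_t$ and $h_t$, together with the edge from $h_t$ to the output.
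\end{definition}

The readout is chosen in Section \ref{final}. Until then we use only that $r\ge0$.

\begin{lemma}\label{record}
Train this net by SGD with learning rate $\gamma$ and noise of budget $\eps$. For each $t\in[T]$:
\begin{enumerate}
\item[(a)] At step $t$ the loss is differentiable, and its gradient vanishes outside row $t$.
\item[(b)] At all times after step $t$ and on every input $x\in\D^d$, the hub $h_t$ is off, $\ell_t$ carries $[y^{(t)}=1]$, and $c_{t,j,b}$ carries $[b=x_j\ne x^{(t)}_j]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show by induction on $t$ that (a) holds, and that (b) holds as long as row $t$ receives no gradient after step $t$. Once (a) is known for all steps, this proviso is automatic.

By the induction hypothesis, at the start of step $t$ the hubs $h_1,\dots,h_{t-1}$ are off. Every weight outside rows $1,\dots,t-1$ has been moved only by noise, and so is within $\eps$ of its initial value.

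\medskip\noindent{\bf Forward pass.}
Let $s\ge t$. The cell $c_{s,j,b}$ has value $1\pm2\eps$ if $b=x_j^{(t)}$ and is off otherwise, while $\ell_s=3\pm\eps$. The bias of $h_s$ and its cells therefore contribute
\begin{equation}\label{hub}
(2\gamma-d-3\pm\eps)+(3\pm5\eps)+d(1\pm4\eps)=2\gamma\pm10d\eps=\gamma(2\pm0.01)
\end{equation}
to its pre-activation. Since the earlier hubs are off, $h_t=\gamma(2\pm0.01)$. This turns off every later hub and the answer vertex, as their pre-activations are at most
\[
2.01\gamma-1.99\gamma(2-\eps)<0
\qquad\text{and}\qquad
1+\eps-1.99\gamma(\gamma^{-1}-\eps)<0
\]
respectively.

\medskip\noindent{\bf Gradient step.}
Let $S$ be the set of active cells of row $t$, namely $\ell_t$ and the $d$ cells $c_{t,j,b}$ with $b=x^{(t)}_j$. All the signs found above are strict, so they persist in a neighborhood of the current weights. In that neighborhood
\begin{equation}\label{local}
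N_W(x^{(t)})=v\Big(\beta+\sum_{c\in S}w_cz_c\Big),
\end{equation}
where $v$ is the weight from $h_t$ to the output, $\beta$ is the bias of $h_t$, $w_c$ is the weight from $c$ to $h_t$, and $z_c$ is the pre-activation of $c$. This is a polynomial in the weights of row $t$, which proves (a).

Put $g=2\gamma v\,(N_W(x^{(t)})-y^{(t)})$. By \eqref{local}, the gradient step subtracts $g$ from $\beta$. For $c\in S$, it subtracts $gz_c$ from $w_c$ and $gw_c$ from the bias of $c$. If $c=c_{t,j,b}$, it also subtracts $gw_cb$ from the weight of the edge from $x_j$ to $c$. No other weight except $v$ has a nonzero gradient.

At the current weights, $\gamma v=1\pm0.001$ and $w_c=1\pm0.001$. Hence $N_W(x^{(t)})=vh_t=2\pm0.02$, and
\begin{equation}\label{kick}
g=4-2y^{(t)}\pm0.05,\qquad gw_c=4-2y^{(t)}\pm0.06 .
\end{equation}
Both numbers exceed $1.9$.

\medskip\noindent{\bf State after the step.}
At a later time, each weight of row $t$ is within $\eps$ of its initial value plus the update just computed. Fix any input $x$.

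By \eqref{kick}, the bias of $\ell_t$ is $2y^{(t)}-1\pm0.1$. So $\ell_t$ carries $1$ if $y^{(t)}=1$ and is off if $y^{(t)}\in\{0,-1\}$.

A data cell $c=c_{t,j,b}$ in $S$ has pre-activation
\begin{equation}\label{trap}
\chi_b(x_j)-gw_c(1+bx_j)\pm2\eps .
\end{equation}
If $x_j=b$, this is at most $1-1.9+2\eps$. If $x_j\ne b$, it is at most $-1+2\eps$, because $1+bx_j\ge0$. So this cell is always off. Each of the other $d$ data cells received no gradient, and neither did its edge to $h_t$. It has value $1\pm2\eps$ if $x_j=b$ and is off otherwise. Thus $c_{t,j,b}$ carries $[b=x_j\ne x_j^{(t)}]$.

Finally, the bias of $h_t$ is at most $-d-1+\eps$. Its edges from earlier hubs are still negative, and its edge from $\ell_t$ has become negative, having lost $gz_{\ell_t}>5$. The data cells contribute at most $d(1+4\eps)$. The pre-activation of $h_t$ is therefore at most $-1+(4d+1)\eps<0$. This proves (b).
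\end{proof}

\subsection{Emulation of learning algorithms}\label{final}

\begin{proof}[Proof of Theorem \ref{emul}]
Start the readout with the vertices $p_j=\phi(\chi_1(x_j))$, $j\in[d]$. By Lemma \ref{record}(a), all weights outside the rows end training within $\eps$ of their initial values, so $p_j$ carries $[x_j=1]$. By Lemma \ref{record}(b), after training $\ell_t$ carries $[y^{(t)}=1]$, and
\[
[x^{(t)}_j=1]=p_j\oplus\bigvee_{b\in\D}c_{t,j,b},
\]
where each vertex stands for the bit it carries. Indeed, the disjunction equals $[x_j\neq x_j^{(t)}]$. Thus $O(dT)$ gates recover all the arguments of $C$. Follow them by $C$ and a negation, and complete the readout by representing this circuit as in Lemma \ref{nor}, with last vertex $r$. Discard any readout vertex with no path to $r$. The whole net has $O(|C|+dT+T^2)$ edges.

After step $T$ all hubs are off, so $a$ acts as one more NOR gate, with the single input $r$. By Lemma \ref{nor}, $a=0$ if $C$ returns $0$, and $a=1\pm\eps$ if $C$ returns $1$. The output is $(1\pm\eps)a$, which is $0$ or $1\pm3\eps$ accordingly.
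\end{proof}

The last step uses a textbook fact: a deterministic poly-time computation on inputs of a given length is performed by a Boolean circuit of polynomial size, and this circuit can be constructed in poly-time \cite[Theorem 6.6 and its proof]{AB}.

\begin{proof}[Proof of Theorem \ref{univ}]
The prediction of the algorithm is computed by a poly-size circuit from the samples, the test point and the algorithm's coins. Its success probability is an average over the coins, so some fixed value of the coins achieves accuracy $\alpha$. Fix that value, let the circuit ignore the $k$ appended bits, and apply Theorem \ref{emul}. As $3\eps<1/2$, the trained net always makes the same prediction as the circuit.
\end{proof}

\begin{remark}[Poly-time initialization]\label{uniform}
Fixing the coins is the only non-constructive step, and a deterministic algorithm does not need it. For a randomized algorithm, take $k\ge1$ and increase $T$, if necessary, to a polynomial bound on the number of coins, as is done in \cite{AS}. Let the circuit use the first appended bit of sample $t$ as the $t$-th coin, and give the algorithm only as many samples as it asks for. The prediction of the net then has the same joint law with $(F,X)$ as that of the algorithm. For rational $\gamma$ of polynomial length, the net is computed in poly-time from $n$, $\gamma$ and the algorithm alone.
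\end{remark}

\subsection{Further comments on the emulation}

The noisy construction of \cite{AS} has a smooth activation and bounded weights, although its theorem does not require either. Both features are available here. Take $\gamma=1$.

\medskip\noindent{\bf Smooth activations.}
Every positive pre-activation evaluated in the proof exceeds $1/2$. Elsewhere we used only that $\phi$ is continuous and nonnegative. The proof therefore applies unchanged to any smooth nondecreasing function that agrees with the ReLU outside $(0,1/2)$.

\medskip\noindent{\bf Bounded weights.}
The only initial weights larger than $3$ in absolute value are the hub biases $-d-1$. Replace each by $-1$, and add to its row $d$ cells $\phi(1)$ joined to the hub by edges of weight $-1$. If the noise budget is halved, the total in \eqref{hub} is still $2\pm0.01$. The new cells are active at step $t$, which raises their biases and lowers their outgoing weights. Together they contribute at most $-d(1-3\eps)$ to $h_t$ from then on, so $h_t$ stays off as before. Each weight in the net receives at most one nonzero gradient update, of size less than $20$. Hence all weights remain in $[-25,25]$.

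\end{document}
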